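# On the capacities of PPT-preserving and non-signalling codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leung and Matthews gave a semidefinite program for the best channel fidelity of quantum codes that are non-signalling, PPT-preserving, or both, and asked whether the capacities of the last two classes have single-letter formulas. We solve their program asymptotically for every finite-dimensional memoryless channel. At each fixed rate, the $n$-th root of the optimal fidelity converges to the value of a program involving one channel use, and the capacity is the largest rate at which this value is one. The variable of the program is a function on single-use operators, which must be homogeneous and log-plurisubharmonic and obey a Cauchy–Schwarz inequality. It follows that the capacities satisfy an exponential strong converse and can be computed to any precision, although we give no bound on the running time. The main step approximates every such function using a positive semidefinite operator on many copies, which is what allows both constraints to be handled together. As an example, we bound the doubly constrained capacity of the three-dimensional Werner–Holevo channel by $\frac16\log(135/7)$, which is less than its capacity under either constraint alone.

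## I. Introduction

How faithfully can a quantum system of a given size be sent through $n$ uses of a noisy channel? For unassisted codes this is a bilinear optimisation, and the limiting rate is known in general only through a regularised formula. One response is to enlarge the class of codes until the optimisation becomes convex. Following Rains' treatment of entanglement distillation [2], Leung and Matthews [1] did this with codes that are non-signalling, PPT-preserving, or both. Their main theorem expresses the optimal channel fidelity of each class as a semidefinite program (SDP). The intersection of the two classes gives the tightest of their bounds on unassisted codes.

There is one SDP for each blocklength, so the theorem does not by itself determine a capacity. For non-signalling codes the capacity was shown in [1] to be the entanglement-assisted one [3], and the strong converse exponent is now also known [4, 5]. Whether the other two capacities have single-letter formulas was left as a question at the end of [1]. Later work produced upper bounds of Rains type [6–8], and hierarchies that tighten the SDP for unassisted codes at a fixed blocklength [9].

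The work closest to ours concerns PPT distillation. Lami [10] gave a regularised formula for the distillable entanglement and used analytic families of operators to show that it can be smaller than the regularised Rains bound. He left open the existence of a convergent computable family of upper bounds. Barber and Pirandola [11] combined subharmonicity with positivity of coefficients along a pencil of operators, and showed that the PPT-assisted capacity of the qubit depolarising channel falls below its Rains bound in the noisy, entangled range. Our converse is a systematic form of these arguments. Our main contribution is to show that in this form they are tight, for every channel and with the non-signalling constraint included.

Section II fixes notation and states the results that we borrow.

Section III introduces *gauges*, which are functions of an operator on a single copy. We state two results about them. The first says that every gauge can be approximated by means of a positive semidefinite operator on many copies. The second converts an acceptance probability that decays subexponentially into one that tends to one.

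Section IV contains the main result, Theorem 8. Replacing the operator in the SDP by a gauge gives a one-use program whose value is exactly the limit of the $n$-th root of the fidelity. This yields the capacity and the strong converse exponent of all three classes. The formula is single-letter in the sense that it contains no limit over blocklengths and no auxiliary system. It is an optimisation over functions, and we do not claim a closed entropic form. We also derive a dual program and deduce that the capacities are computable.

Section V proves the approximation theorem. It is a matrix analogue of Bergweiler and Eremenko's description of limits of polynomials with positive coefficients [14]. Section VI proves the amplification result. Exponential strong converses for unassisted codes were recently obtained in [12, 13]. Our argument has a similar purpose, but it must preserve the constraints of the SDP.

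Section VII applies the converse to the Werner–Holevo channel and confirms a decay of fidelity that was observed numerically in [1].

## II. Preliminaries

All systems are finite dimensional, and $\log$ has base two. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms, and $|X|=(X^\dagger X)^{1/2}$. Operators on a subsystem are padded with identities when necessary.

Let $\mathcal N$ be a channel from $A$ to $B$, of dimensions $d_A$ and $d_B$. Let $N$ be the transpose of its Choi matrix, so that $N\ge0$ and $\operatorname{Tr}_BN=1_A$. The partial transpose on $B$ is $X^\Gamma$. The symbol $\Omega$ stands for one of the classes $\mathbf{NS}$, $\mathbf{PPTp}$ and $\mathbf{NS}\cap\mathbf{PPTp}$ of [1], and $F^\Omega(\mathcal N,K)$ is the optimal channel fidelity of codes of size $K$ in that class. The capacity is

$$Q^\Omega(\mathcal N)=\sup\{R:\ F^\Omega(\mathcal N^{\otimes n},\lfloor2^{nR}\rfloor)\to1\}.$$

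We use the classes only through the following description. Here and below, a constraint belonging to a class is imposed only when $\Omega$ requires it.

**Theorem 1** (Leung and Matthews [1, Theorem 3 and Corollary 4]). *$F^\Omega(\mathcal N,K)$ is the maximum of $\operatorname{Tr}N\Lambda$ over states $\rho$ on $A$ and operators $\Lambda$ on $AB$ such that*

$$0\le\Lambda\le\rho\otimes1,\qquad \mathbf{NS}:\ \operatorname{Tr}_A\Lambda=1_B/K^2,\qquad \mathbf{PPTp}:\ \pm\Lambda^\Gamma\le\rho\otimes1/K.$$

The equality constraint can be met at little cost.

**Lemma 2.** *Let $K\ge2$, let $\rho$ be a state on $A$, let $0\le T\le1$ on $AB$, and put $T_B=\operatorname{Tr}_A\rho T$. Suppose that $\|T_B\|\le K^{-2}$ (for $\mathbf{NS}$) and $\|T^\Gamma\|\le1/(2K)$ (for $\mathbf{PPTp}$). Then*

$$F^\Omega(\mathcal N,K)\ge(1-K^{-2})\operatorname{Tr}T\rho^{1/2}N\rho^{1/2}.$$

*Proof.* If $\mathbf{NS}$ is not imposed, take $\Lambda=\rho^{1/2}T\rho^{1/2}$. Otherwise first replace $T$ by

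$$T'=(1-K^{-2})T+1_A\otimes M,\qquad M=K^{-2}1_B-(1-K^{-2})T_B.$$

Since $0\le M\le K^{-2}$, we have $0\le T'\le1$ and $\|T'^{\,\Gamma}\|\le\|T^\Gamma\|+K^{-2}$. Also $T'_B=K^{-2}1_B$. ∎

Now let $\mathcal H$ have dimension $d$, let $\mathbb M$ be the space of operators on $\mathcal H$, and let $\mathcal S\subset\mathbb M$ be the set of states. An operator $T$ on $\mathcal H^{\otimes n}$ defines the polynomial

$$p_T(X)=\operatorname{Tr}TX^{\otimes n}.$$

Every homogeneous polynomial of degree $n$ on $\mathbb M$ comes from a unique permutation-invariant $T$. We say that it has *positive type* if this $T$ is positive semidefinite. By symmetrisation, $p_T$ has positive type for every $T\ge0$. Positive type is preserved by products, by non-negative combinations of equal degree, and by composition with completely positive maps.

We write

$$X\preceq(P,Q)\quad\text{if}\quad\begin{pmatrix}P&X\\X^\dagger&Q\end{pmatrix}\ge0.$$

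This relation is preserved by sums, tensor products, completely positive maps, and multiplication of $X$ by a phase. Standard instances are

$$XY^\dagger\preceq(XX^\dagger,YY^\dagger),\qquad X\preceq(|X^\dagger|,|X|),\qquad X\preceq(\|X\|1,\|X\|1),$$

and $X\preceq(P,P)$ when $0\le X\le P$. If $p$ has positive type and $X\preceq(P,Q)$, the Cauchy–Schwarz inequality gives $|p(X)|^2\le p(P)p(Q)$. In particular, if $p$ has degree $n$,

$$|p(X)|\le\sqrt{p(|X^\dagger|)\,p(|X|)}\le\|X\|_1^n\max_{\mathcal S}p.\tag{1}$$

Put $L_n(d)=\binom{n+d^2-1}{n}\le(n+1)^{d^2}$. The next lemma is a standard use of the symmetric subspace (compare [20]).

**Lemma 3.** *Let $S$ be a Hermitian, permutation-invariant operator on $\mathcal H^{\otimes n}$.*

*(i) $\|S\|\le L_n(d)^2\max_{\|X\|_1=1}|p_S(X)|$.*

*(ii) If $p_S(XY^\dagger)=\sum_jg_j(X)\overline{g_j(Y)}$ for some polynomials $g_j$, then $S\ge0$.*

*Proof.* The permutation-invariant operators form a Hilbert space of dimension $L_n(d)$, spanned by the vectors $X^{\otimes n}$. Let $\hat S$ be left multiplication by $S$ on this space. The spectral projectors of $S$ are eigenvectors of $\hat S$, so every eigenvalue of $S$ is an eigenvalue of $\hat S$. Moreover

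$$\langle Y^{\otimes n},\hat SX^{\otimes n}\rangle=p_S(XY^\dagger).$$

This proves (ii). For (i), insert on both sides of $\hat S$ the identity $L_n(d)\int|X^{\otimes n}\rangle\langle X^{\otimes n}|\,dX$, where $X$ is uniform on the sphere $\|X\|_2=1$, and use $\|XY^\dagger\|_1\le1$. ∎

A function $u$ with values in $[-\infty,\infty)$ on a complex vector space is *plurisubharmonic* (psh) if it is upper semicontinuous and

$$u(X)\le\frac1{2\pi}\int_0^{2\pi}u(X+e^{it}Y)\,dt\quad\text{for all }X,Y.$$

We allow $u\equiv-\infty$, and refer to [21] for elementary properties. We also need three results from complex analysis.

**(H)** *Hörmander's estimate* [17, Theorem 4.4.2]. Let $\varphi$ be psh on $\mathbb C^D$ and let $g$ be a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2e^{-\varphi}<\infty$. Then $\bar\partial s=g$ has a solution with

$$\int|s|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\varphi}.$$

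**(CD)** *The Catlin–D'Angelo theorem* ([15], in the form of [16, Theorem 2.1]). Let $H(X,Y)$ be a non-constant polynomial in $X$ and $\bar Y$, homogeneous in each, with $H(Y,X)=\overline{H(X,Y)}$. Suppose that:

- $H(X,X)>0$ for $X\ne0$;
- the domain $\{X:H(X,X)<1\}$ is strongly pseudoconvex;
- $|H(X,Y)|^2<H(X,X)H(Y,Y)$ for linearly independent $X,Y$.

Then, for all large $l$, there are homogeneous polynomials $g_j$ with $H(X,Y)^l=\sum_jg_j(X)\overline{g_j(Y)}$.

**(B)** *Bernstein's inequality.* If a polynomial of degree at most $n$ is bounded in modulus by $M$ on $[-1,1]$, then it is bounded by $M\varrho^n$ inside the ellipse with foci $\pm1$ whose semi-axes sum to $\varrho>1$.

## III. Gauges

We now isolate the properties of $|p_T|^{1/n}$, for $T\ge0$, that make no reference to $n$.

**Definition 4.** A *gauge* is a function $f:\mathbb M\to[0,\infty)$ such that

- (G1) $f(\lambda X)=|\lambda|f(X)$ for $\lambda\in\mathbb C$, and $f(X^\dagger)=f(X)$;
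- (G2) $\ln f$ is psh;
- (G3) $f(X)^2\le f(P)f(Q)$ whenever $X\preceq(P,Q)$.

A *weight* is a continuous function $w$ on $\mathbb M$ with $w(\lambda X)=|\lambda|w(X)$ and $w(X)>0$ for $X\ne0$.

Matrix functions with property (G3) were introduced by Lieb [19]. By (G3), a gauge is monotone on the positive semidefinite cone. Sums of gauges are gauges, and so are compositions of gauges with completely positive maps.

If $p$ has positive type and degree $n$, then $|p|^{1/n}$ is a gauge. The norm $\|\cdot\|_2$ is another example. Indeed, if $X\preceq(P,Q)$ we can write $X=UV^\dagger$, $P=UU^\dagger$ and $Q=VV^\dagger$ with rectangular $U,V$, and then $\|X\|_2^2=\operatorname{Tr}U^\dagger UV^\dagger V\le\|P\|_2\|Q\|_2$.

The next theorem says that, on the exponential scale, positivity of $T$ imposes nothing beyond Definition 4.

**Theorem 5.** *Let $f$ be a gauge, $w\ge f$ a weight, and $\epsilon>0$. There is a polynomial $p$ of positive type, of some degree $m\ge1$, such that*

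$$|p|^{1/m}\le e^\epsilon w\ \text{ on }\mathbb M,\qquad p^{1/m}\ge f\ \text{ on }\mathcal S.$$

Approximating psh functions by unrestricted polynomials is classical [21]. The point here is that $p$ has positive type. To obtain a capacity we need one further statement.

**Proposition 6.** *Let $f$ be a gauge and $w$ a weight with $f\le w\le\|\cdot\|_1$, and let $\omega$ be a state with $f(\omega)=1$. For every $\epsilon>0$ there is $c>0$ such that, for all large $n$, some permutation-invariant $T_n$ satisfies*

$$0\le T_n\le1,\qquad p_{T_n}(\omega)\ge1-e^{-cn},\qquad|p_{T_n}|\le(e^\epsilon w)^n.$$

These results are proved in Sections V and VI. Both are trivial when $d=1$, so there we assume $d\ge2$.

## IV. Single-letter programs for PPT-preserving and non-signalling codes

In this section $\mathcal H$ is the space of one copy of $AB$. For a state $\rho$ on $A$, write $\|X\|_\rho=\|\rho^{1/2}X\rho^{1/2}\|_1$.

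**Definition 7.** For real $k\ge1$, let $\Phi^\Omega(\mathcal N,k)$ be the supremum of $f(N)$ over states $\rho$ on $A$ and gauges $f$ such that

$$f(X)\le\|X\|_\rho\quad\text{for all }X,\tag{2}$$

$$\mathbf{NS}:\quad f(1_A\otimes\sigma)\le1/k^2\quad\text{for all states }\sigma\text{ on }B,\tag{3}$$

$$\mathbf{PPTp}:\quad f(X)\le\|X^\Gamma\|_\rho/k\quad\text{for all }X.\tag{4}$$

**Theorem 8.** *Let $\mathcal N$ be a finite-dimensional channel, let $\Omega$ be any of the three classes, and let $k\ge1$. The supremum in Definition 7 is attained. For every $n$,*

$$F^\Omega(\mathcal N^{\otimes n},\lfloor k^n\rfloor)\le4(n+1)^{3d_A^2}\,\Phi^\Omega(\mathcal N,k)^n,\tag{5}$$

*and*

$$\lim_{n\to\infty}F^\Omega(\mathcal N^{\otimes n},\lfloor k^n\rfloor)^{1/n}=\Phi^\Omega(\mathcal N,k).\tag{6}$$

*If $\Phi^\Omega(\mathcal N,k)=1$ and $1<k'<k$, then $F^\Omega(\mathcal N^{\otimes n},\lfloor k'^{\,n}\rfloor)$ tends to one exponentially fast.*

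**Corollary 9.** *For the same channels and classes,*

$$Q^\Omega(\mathcal N)=\max\{\log k:\ \Phi^\Omega(\mathcal N,k)=1\}.$$

*At every rate $R>Q^\Omega(\mathcal N)$ the optimal fidelity decays exponentially, with exact exponent $-\log\Phi^\Omega(\mathcal N,2^R)>0$.*

*Proof.* Abbreviate $\Phi^\Omega(\mathcal N,k)$ to $\Phi(k)$. By (2), $\Phi\le1$, and the gauge $|\operatorname{Tr}\rho X|$ shows that $\Phi(1)=1$. Rescaling a feasible gauge gives

$$(k_1/k_2)^2\,\Phi(k_1)\le\Phi(k_2)\le\Phi(k_1)\qquad(k_1\le k_2).\tag{7}$$

We first merge the constraints into one. With $Y=\operatorname{Tr}_AX/d_A$, define the norm

$$\nu(X)=\|Y\|_1+d_B\|X-1_A\otimes Y\|.$$

If $s=\|X-1_A\otimes Y\|$, then $X\preceq\big(1_A\otimes(|Y^\dagger|+s),\,1_A\otimes(|Y|+s)\big)$. Also $\nu(1_A\otimes\sigma)=1$. So for a gauge, (3) is equivalent to $f\le\nu/k^2$. A gauge is therefore feasible exactly when it is bounded by

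$$w_{\rho,k}(X)=\min\{\|X\|_\rho,\ \nu(X)/k^2,\ \|X^\Gamma\|_\rho/k\},\tag{8}$$

where terms that $\Omega$ does not impose are omitted. Attainment of the supremum is shown in Proposition 10, whose proof uses only this reformulation.

*Converse.* Let $(\Lambda,\rho^{(n)})$ be optimal in Theorem 1 for $\mathcal N^{\otimes n}$ and $K=\lfloor k^n\rfloor$, with value $F$. By convexity we may take both to be permutation invariant. Put $L=L_n(d_A)$. The de Finetti bound of [20] states that

$$\rho^{(n)}\le L\bar\rho,\qquad\bar\rho=\int\rho^{\otimes n}d\rho,$$

where $d\rho$ is the Hilbert–Schmidt measure on states. The operator $\bar\rho$ is invertible. It commutes with $U^{\otimes n}$ for every unitary $U$, and hence with every $\rho^{\otimes n}$.

By Carathéodory's theorem, $\bar\rho=\sum_{j=1}^L\lambda_j\rho_j^{\otimes n}$ for some states $\rho_j$ and probabilities $\lambda_j$. The operators $E_j=\lambda_j\rho_j^{\otimes n}\bar\rho^{-1}$ are positive semidefinite and sum to the identity. Hence $\Lambda\le L\sum_jE_j\Lambda E_j$, and for some $j$ the operator $\Lambda'=E_j\Lambda E_j/L$ has $p_{\Lambda'}(N)\ge F/L^3$.

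Now $E_j$ acts only on $A^n$, and it satisfies $E_j^2\le1$ and $E_j\bar\rho E_j\le\rho_j^{\otimes n}$. The constraints on $\Lambda$ therefore give, respectively,

$$0\le\Lambda'\le\rho_j^{\otimes n}\otimes1,\qquad\operatorname{Tr}_{A^n}\Lambda'\le1/K^2,\qquad\pm\Lambda'^{\,\Gamma}\le\rho_j^{\otimes n}\otimes1/K.$$

By Hölder's inequality, the gauge $|p_{\Lambda'}|^{1/n}$ satisfies (2)–(4) with state $\rho_j$ and parameter $K^{1/n}$. Thus $F\le L^3\Phi(K^{1/n})^n$. Since $K\ge k^n/2$, (7) gives (5).

*Achievability.* The case $k=1$ is trivial, so let $k>1$ and let $(\rho,f)$ be optimal. Let $\Pi$ project onto the support of $\rho$. If $\Pi Y\Pi=0$, the subharmonic function $\zeta\mapsto\ln f(X+\zeta Y)$ is bounded above on $\mathbb C$ by (2), so it is constant. Hence $f(X)=f(\Pi X\Pi)$. We may therefore replace $A$ by the support of $\rho$ and assume $\rho>0$. Feasible points of the SDP for the smaller input space extend by zero.

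Put

$$\omega=\rho^{1/2}N\rho^{1/2},\qquad\tilde f(X)=f(\rho^{-1/2}X\rho^{-1/2}),\qquad w(X)=w_{\rho,k}(\rho^{-1/2}X\rho^{-1/2}).$$

Then $\omega$ is a state, $\tilde f$ is a gauge with $\tilde f(\omega)=\Phi(k)$, and $w\ge\tilde f$ is a weight. The terms of (8) give

$$w(X)\le\|X\|_1,\qquad w(\rho\otimes Y)\le\|Y\|_1/k^2,\qquad w(X^\Gamma)\le\|X\|_1/k.$$

Suppose that permutation-invariant operators $T\ge0$ satisfy $|p_T|\le C(e^\epsilon w)^n$, with $C$ independent of $n$. Let $T_B=\operatorname{Tr}_{A^n}\rho^{\otimes n}T$. We have $p_{T_B}(Y)=p_T(\rho\otimes Y)$ and $p_{T^\Gamma}(X)=p_T(X^\Gamma)$. So for large $n$, Lemma 3(i) gives, respectively,

$$\|T\|\le e^{2\epsilon n},\qquad\|T_B\|\le e^{2\epsilon n}k^{-2n},\qquad\|T^\Gamma\|\le e^{2\epsilon n}k^{-n}.\tag{9}$$

Take $p$, of degree $m$, from Theorem 5 for $\tilde f$ and $w$. Write $n=ml+r$ with $0\le r<m$, and let $p_T(X)=p(X)^l(\operatorname{Tr}X)^r$. By (9), Lemma 2 applies to $e^{-3\epsilon n}T$ with input $\rho^{\otimes n}$ and $K=\lfloor k^n\rfloor$, for large $n$. It gives a fidelity of at least $\frac34e^{-3\epsilon n}\Phi(k)^n$. As $\epsilon$ is arbitrary, this and (5) prove (6).

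If $\Phi(k)=1$ and $1<k'<k$, choose $\epsilon$ with $e^{3\epsilon}<k/k'$ and take $T_n$ from Proposition 6. By (9), Lemma 2 applies to $T_n$ itself with $K=\lfloor k'^{\,n}\rfloor$. The fidelity is at least $(1-K^{-2})(1-e^{-cn})$.

Finally, $\Phi$ is continuous and non-increasing by (7), and tends to zero as $k\to\infty$ by (8). So $\{k:\Phi(k)=1\}$ is a compact interval containing $1$, and the corollary follows. ∎

Property (G3) is essential when $\mathbf{NS}$ is imposed. Constraint (3) concerns only the subspace of operators $1_A\otimes Y$. Unless $N$ lies in it, some Hermitian linear functional $\lambda$ vanishes on this subspace and has $\lambda(N)=1$. The function $f^{1-\eta}|\lambda|^\eta$ then satisfies (G1), (G2) and (3) for arbitrarily small $\eta>0$. Plurisubharmonicity alone cannot detect the non-signalling constraint.

We now give the dual program, which extends the familiar construction of psh envelopes by repeated circle averages [22]. Call an operator *rational* if its entries lie in $\mathbb Q+i\mathbb Q$. Let $\mathcal G$ be the smallest set of functions $g(\rho,k,X)$ that contains $w_{\rho,k}(X)+\epsilon$ for all rational $\epsilon>0$ and is closed under the following operations, in which $\rho$ and $k$ are suppressed:

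- (D1) taking the minimum of two functions;
- (D2) replacing $g$ by $X\mapsto\exp\big(\frac1{2\pi}\int_0^{2\pi}\ln g(X+e^{it}Y)\,dt\big)$, for rational $Y$;
- (D3) replacing $g$ by $X\mapsto\sqrt{g(P+s1)\,g(Q+s1)}$ with $s=\|X-Z\|_2$, for rational $Z\preceq(P,Q)$.

The set $\mathcal G$ is countable. Its members are positive, jointly continuous and computable.

**Proposition 10.** *For each $\rho$ and $k$, the function $g_\infty=\inf_{g\in\mathcal G}g$ is the largest gauge below $w_{\rho,k}$. Moreover*

$$\Phi^\Omega(\mathcal N,k)=\max_\rho g_\infty(\rho,k,N)=\inf_{g\in\mathcal G}\max_\rho g(\rho,k,N).\tag{10}$$

*Proof.* Let $\mathcal F$ be the set of non-negative functions below $w_{\rho,k}$ that satisfy (G2) and (G3). In (D3) we have $X\preceq(P+s1,Q+s1)$. By induction, every member of $\mathcal F$ lies below every member of $\mathcal G$.

By (D1), $g_\infty$ is the limit of a decreasing sequence $g_j\in\mathcal G$, so it is jointly upper semicontinuous. Monotone convergence and (D2) give the sub-mean inequality for $\ln g_\infty$ when $Y$ is rational. Upper semicontinuity and Fatou's lemma extend it to all $Y$. Given $X\preceq(P,Q)$, approximate this triple by rational triples satisfying the same relation. Then (D3) and upper semicontinuity give (G3). Thus $g_\infty$ is the largest member of $\mathcal F$.

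The set $\mathcal F$ also contains $\lambda^{-1}g_\infty(\lambda X)$ for every $\lambda>0$, and it contains

$$\max_t\max\{g_\infty(e^{it}X),\,g_\infty(e^{it}X^\dagger)\}.$$

Maximality now gives (G1).

The maximum over $\rho$ is attained by upper semicontinuity. The last equality in (10) holds because maximisation over a compact set commutes with decreasing limits of continuous functions. ∎

**Proposition 11.** *There is an algorithm which, given the entries of $N$ to any requested precision, computes $Q^\Omega(\mathcal N)$ to any prescribed additive error. The same holds for $\Phi^\Omega(\mathcal N,k)$ at rational $k\ge1$.*

*Proof.* It suffices to enumerate convergent upper and lower bounds. The SDP values are computable, since the feasible sets are compact, semialgebraic over $\mathbb Q$ and independent of $N$. For $\Phi$, upper bounds come from (10), and lower bounds come from (5) and converge by (6).

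By Corollary 9, $Q^\Omega<\log k$ exactly when some $g\in\mathcal G$ has $\max_\rho g(\rho,k,N)<1$. Searching over $g$ and rational $k$ gives upper bounds converging to $Q^\Omega$.

For lower bounds we use a threshold test, as in [2, 10]. Let $(\Lambda,\rho)$ be optimal for $m$ uses and size $K$, with fidelity $F$. Put $T=\rho^{-1/2}\Lambda\rho^{-1/2}$, taking inverses on the support. Fix $0<a<F$. On $l$ blocks, let $S$ be the test that accepts when at least $al$ of the tests $T$ accept. Its acceptance probability tends to one.

The operator $S$ is a sum of at most $2^l$ products of $T$ and $1-T$. Under the respective constraints,

$$\|S_B\|\le2^lK^{-2al},\qquad\|S^\Gamma\|\le4^lK^{-al}.$$

Apply Lemma 2, ignoring any leftover channel uses, and let $a\to F$. This gives

$$Q^\Omega(\mathcal N)\ge\frac{F^\Omega(\mathcal N^{\otimes m},K)\log K-2}{m}.$$

By the definition of capacity, the supremum of these bounds is $Q^\Omega(\mathcal N)$. ∎

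## V. From gauges to positive operators

This section proves Theorem 5. We construct a polynomial that satisfies a strict Cauchy–Schwarz inequality, and then take a high power of it. Passing to a power is also the final step in [14], and (CD) was used to obtain positive coefficients in [16]. The $\bar\partial$-construction in Step 3 follows the method of Hörmander and Wermer [18].

Let $\mathbb A$ be the set of operators of trace one, and put $D=d^2-1$. Choose an orthonormal basis $E_1,\dots,E_D$ of the traceless Hermitian operators, and identify $Z=1/d+\sum_jz_jE_j$ with $z=x+iy\in\mathbb C^D$. Then $Z^\dagger$ corresponds to $\bar z$, $\|Z\|_2^2=1/d+|z|^2$, and $\mathcal S$ lies in the real unit ball. A function on $\mathbb A$ is *even* if it is unchanged by $z\mapsto\bar z$.

Call a pair $(X,Y)$ *aligned* if $\|X\|_2=\|Y\|_2=1$ and $t=\operatorname{Tr}XY^\dagger>0$. For such a pair and a function $u$ on $\mathbb A$, define

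$$\ell=\ln(1/t),\qquad\Delta u=u(XY^\dagger/t)-\tfrac12u(XX^\dagger)-\tfrac12u(YY^\dagger).$$

If $u$ is the logarithm of a gauge that does not vanish on $\mathbb A$, then $\Delta u\le\ell$. Lemma 13 in the Appendix shows that for an even $C^2$ function $h$,

$$|\Delta h|\le C_0\|h\|_{C^2}\,\ell.\tag{11}$$

Fix $0<\epsilon<1/10$. We prove both inequalities of Theorem 5 up to factors $e^{O(\epsilon)}$, with constants depending only on $w$. Rescaling $p$ and renaming $\epsilon$ then gives the theorem.

*Step 1: smoothing in the real directions.* Let $\mu$ be a probability measure on $\mathbb R^D$ with a smooth density supported in $\mathcal S$. For small $\delta>0$, put $f_0=f+\delta\|\cdot\|_2$, and define on $\mathbb A$

$$u_1(Z)=\int\ln f_0\big((1-\delta)Z+\delta\theta\big)\,d\mu(\theta),\qquad\psi(Z)=\ln\|Z\|_2,\qquad u=(1-\delta)u_1+\delta\psi.$$

The maps $X\mapsto(1-\delta)X+\delta\theta\operatorname{Tr}X$ are completely positive. Hence $u$ is even and psh, and $\Delta u\le\ell$. Fix $\delta$ so small that

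$$u\le\ln w+\epsilon\ \text{ on }\mathbb A,\qquad u\ge\ln f-\epsilon\ \text{ on }\mathcal S.\tag{12}$$

The first bound is possible because $w$ is continuous, homogeneous and comparable to $\|\cdot\|_2$. The second follows from $f\le w$ and the monotonicity of $f$ on the positive cone.

The difference $\ln f_0-\psi$ is bounded, and $\psi$ is Lipschitz on $\mathbb A$. So $\ln f_0$ and $u_1$ have uniformly bounded oscillation on unit balls. Since $u_1$ is a convolution in $x$, it is smooth in $x$, and each $x$-derivative of positive order is uniformly bounded. Lemma 14 in the Appendix therefore applies to $u_1$.

The function $\psi$ is smooth, even and strictly psh. We conclude that $u$ is Lipschitz and that its restriction $v$ to $\mathbb R^D$ satisfies

$$u(x+iy)\ge v(x)-\tfrac12v''(x)[y,y]+c|y|^2-C|y|^{7/3}\qquad(|x|\le3,\ |y|\le1)\tag{13}$$

for some $c,C>0$.

*Step 2: a holomorphic model near the real points.* Let $\chi_0$ be a smooth radial cutoff on $\mathbb C^D$ that equals one for $|z|\le4$ and is supported in $|z|<5$. Choose a real polynomial $V$ close to $v$ in $C^2(\{|x|\le5\})$, and put

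$$h(x+iy)=\chi_0(x+iy)\,\big(V(x)-v(x)\big).$$

We take $V$ close enough that $\delta\psi+h$ is psh, $|h|\le\epsilon$, $C_0\|h\|_{C^2}\le\epsilon$, and $\|V''-v''\|\le c$ for $|x|\le3$. Define

$$\varphi=u+h+\epsilon\max\{0,\ln(|z|/2)\}.$$

This function is even, psh and Lipschitz, and $\varphi\le(1+\epsilon)\ln(1+|z|)+O(1)$. It equals $V$ on the real ball $|x|\le2$. Its last term vanishes on $\mathcal S$, and $|z|\le1/t$ at the point $XY^\dagger/t$. With (11), this gives

$$\Delta\varphi\le(1+2\epsilon)\ell.\tag{14}$$

We have $\operatorname{Re}V(x+iy)=V(x)-\frac12V''(x)[y,y]+O(|y|^4)$. By (13), there is $r\in(0,1)$ such that on $W=\{|x|\le3,\ |y|\le r\}$,

$$\varphi\ge\operatorname{Re}V+\tfrac c4|y|^2+\epsilon\max\{0,\ln(|z|/2)\}.\tag{15}$$

*Step 3: from the model to a polynomial.* Let $0\le\chi\le1$ be a smooth even cutoff, supported in $W$ and equal to one on $\{|x|\le5/2,\ |y|\le r/2\}$. By (15), there is $\gamma>0$ such that $\operatorname{Re}V\le\varphi-3\gamma$ on the support of $\bar\partial\chi$.

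Apply (H) with weight $2n\varphi$ to the form $e^{nV}\bar\partial\chi$. We obtain $s_n$ such that $q_n=\chi e^{nV}-s_n$ is entire and

$$\int|s_n|^2e^{-2n\varphi}(1+|z|^2)^{-2}\le Ce^{-6\gamma n}.$$

Here and below $C$ is independent of $n$. The function $s_n$ is smooth. The Cauchy–Pompeiu formula, averaged over the discs centred at $z$ in a ball $\mathcal B$ of fixed radius about $z$, gives

$$|s_n(z)|\le C\big(\|s_n\|_{L^2(\mathcal B)}+\sup_{\mathcal B}|\bar\partial s_n|\big).$$

Choose the radius so that $\varphi$ varies by at most $\gamma$ on every such ball. Then

$$|s_n|\le C(1+|z|)^2e^{n(\varphi-2\gamma)},\qquad|q_n|\le C(1+|z|)^2e^{n\varphi}.\tag{16}$$

By Liouville's theorem, $q_n$ is a polynomial of degree at most $(1+\epsilon)n+2$. Averaging $q_n(z)$ with $\overline{q_n(\bar z)}$ preserves (16), so we may assume that its coefficients are real.

Choose $r_0\le r/2$ so that $\varphi\le\operatorname{Re}V+\gamma$ on $\{|x|\le2,\ |y|\le r_0\}$. On this set $q_ne^{-nV}=1+O(e^{-\gamma n})$. Put $u_n=n^{-1}\ln|q_n|$. Cauchy's estimates give

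$$u_n-\operatorname{Re}V\to0\ \text{ in }C^2(W_0),\qquad W_0=\{|x|\le3/2,\ |y|\le r_0/2\}.\tag{17}$$

*Step 4: positivity.* There is $t_0<1$ such that $XY^\dagger/t\in W_0$ for all aligned pairs with $t\ge t_0$. For these pairs, (11) and (17) give

$$\Delta u_n\le\Delta\operatorname{Re}V+o(1)\ell\le\Delta\varphi+o(1)\ell.$$

The last step uses $\operatorname{Re}V\le\varphi$ on $W_0$, with equality on $\mathcal S$. For pairs with $t<t_0$, (16) and (17) give

$$\Delta u_n\le\Delta\varphi+\tfrac2n\ln(1+1/t)+o(1)\le\Delta\varphi+o(1)\ell,$$

because $\ell\ge\ln(1/t_0)$. All the $o(1)$ terms are uniform over pairs. By (14), $\Delta u_n\le(1+3\epsilon)\ell$ for large $n$.

Let $m=\lceil(1+4\epsilon)n\rceil$, which exceeds $\deg q_n$ for large $n$, and define

$$p(Z)=(\operatorname{Tr}Z)^mq_n(Z/\operatorname{Tr}Z),\qquad H(X,Y)=p(XY^\dagger).$$

The polynomial $p$ is homogeneous and vanishes when $\operatorname{Tr}Z=0$. Also $H(Y,X)=\overline{H(X,Y)}$, and $H(X,X)>0$ for $X\ne0$. Our bound on $\Delta u_n$ gives, for all non-zero $X,Y$,

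$$\frac{|H(X,Y)|^2}{H(X,X)H(Y,Y)}\le\left(\frac{|\operatorname{Tr}XY^\dagger|^2}{\|X\|_2^2\|Y\|_2^2}\right)^{\epsilon n}.\tag{18}$$

This implies the strict inequality required in (CD).

For pseudoconvexity, fix $Y$ and take logarithms in (18). Equality holds at $X=Y$, and the logarithms of the numerators are pluriharmonic in $X$ near that point. Comparing complex Hessians there gives

$$i\partial\bar\partial\ln H(X,X)\ge\epsilon n\;i\partial\bar\partial\ln\|X\|_2^2.$$

The right side is positive on every vector outside $\mathbb CX$. By homogeneity, $X$ is not a complex tangent vector to $\{H(X,X)=1\}$. So this hypersurface is strongly pseudoconvex. By (CD) and Lemma 3(ii), some power of $p$ has positive type.

Taking a power does not change $|p|^{1/\deg p}$, so it remains to estimate $p$. On $\mathbb A$ the difference $\ln w-\ln(1+|z|)$ is bounded, and in particular $\ln w$ is bounded below. For large $n$, (12) and (16) give

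$$\frac1m\ln|p|\le\frac{(1+\epsilon)n+2}{m}\ln w+O(\epsilon)\le\ln w+O(\epsilon).$$

This extends to $\mathbb M$ by homogeneity and continuity. On $\mathcal S$, where $\ln f\le\max_{\mathcal S}\ln w$, (12) and (17) give

$$\frac1m\ln p\ge\frac nm(\ln f-3\epsilon)\ge\ln f-O(\epsilon).$$

This completes the proof of Theorem 5. ∎

## VI. Amplifying the fidelity

This section proves Proposition 6. We build a polynomial with a single peak near $\omega$, average its translates to make it flat near $\omega$, and multiply by a short tomographic test. The averaging resembles the blurring used by Lami for the generalised Stein lemma [23].

Fix $C\ge1$ with $\|\cdot\|_1\le Cw$. We obtain the last bound of the proposition with $4\epsilon$ in place of $\epsilon$, which suffices.

*Step 1: a peak at an invertible state.* For a state $\tau$, define

$$b_\tau(X)=(\operatorname{Tr}X)^2-\tfrac12\operatorname{Tr}\big[(X-\tau\operatorname{Tr}X)^2\big].$$

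With $\mathbb F$ the swap, this is the polynomial of the operator

$$1-\tfrac12(\mathbb F+\operatorname{Tr}\tau^2)+\tfrac12(\tau\otimes1+1\otimes\tau)\ge0.$$

On states, $b_\tau(\sigma)=1-\frac12\|\sigma-\tau\|_2^2$. The determinant also has positive type, being the polynomial of the antisymmetric projector on $d$ copies.

By Theorem 5 there are polynomials $p_j$ of positive type and degree $m_j$ with $p_j(\omega)\ge1$ and $|p_j|^{1/m_j}\le e^{1/j^2}w$. On $\mathcal S$, consider

$$h_j=\frac1{m_j}\ln p_j+\frac1j\ln b_\omega+\eta_j\ln\det.$$

Invertible states are dense, so we can choose a rational $\eta_j\in(0,1/j)$ for which $M_j=\max_{\mathcal S}h_j\ge-1/j^2$. Any maximiser $\tau_j$ is invertible. The first term of $h_j$ is at most $1/j^2$ and the last is non-positive. Hence $\ln b_\omega(\tau_j)\ge-2/j$, and $\tau_j\to\omega$.

Let $a$ be a positive integer that clears denominators, and put

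$$q_j=e^{-aM_j}\,p_j^{a/m_j}\,(b_\omega b_{\tau_j})^{a/j}\,{\det}^{a\eta_j}.$$

This polynomial has positive type. On $\mathcal S$ it is at most one, with equality only at $\tau_j$. By (1), $|q_j|^{1/\deg q_j}\le e^{o(1)}w$ as $j\to\infty$.

Choose $\delta\in(0,1)$ so small that the channels

$$\Psi_\theta(X)=(1-\delta)UXU^\dagger+\delta\theta\operatorname{Tr}X$$

satisfy $w\circ\Psi_\theta\le e^\epsilon w$ for all $\theta\in\mathcal S$ and all unitaries $U$ with $\|U-1\|\le\delta$.

Diagonalise $\tau_j=V_j\Sigma_jV_j^\dagger$, and pass to a subsequence along which $V_j\to V$ and $\Sigma_j\to\Sigma$. Then $\omega=V\Sigma V^\dagger$, and eventually $\Sigma_j\ge(1-\delta/2)\Sigma$. Fix a large $j$ in the subsequence, and write $q=q_j$, $m=\deg q$, $\tau=\tau_j$ and $U=V_jV^\dagger$. We have

$$|q|\le(e^\epsilon w)^m,\qquad\|U-1\|\le\delta,\qquad\tau\ge(1-\delta/2)U\omega U^\dagger.$$

It follows that $\theta_0=\big(\tau-(1-\delta)U\omega U^\dagger\big)/\delta$ is an invertible state, and $\Psi_{\theta_0}(\omega)=\tau$.

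*Step 2: flattening the peak.* Use the coordinates of Section V, and let $\mathcal B(\theta,\beta)$ denote a ball in $\mathbb R^D$. Choose $\beta>0$ so that $\mathcal B(\theta_0,\beta)$ and $\mathcal B(\tau,2\beta)$ lie in $\mathcal S$. Define

$$J_l=\int_{\mathcal S}q(\sigma)^l\,d\sigma,\qquad P_l(X)=\frac{\delta^D}{J_l}\int_{\mathcal B(\theta_0,\beta)}q(\Psi_\theta X)^l\,d\theta.$$

The polynomial $P_l$ has positive type and degree $ml$. Since $J_l^{1/l}\to1$, (1) and the choice of $\delta$ give

$$|P_l(X)|\le e^{o(l)}\|X\|_1^{ml},\qquad|P_l(X)|\le e^{o(l)}\big(e^{2\epsilon}w(X)\big)^{ml}.\tag{19}$$

If $X\in\mathcal B(\omega,\delta\beta/2)$, the map $\theta\mapsto\Psi_\theta X$ has Jacobian $\delta^D$. It sends $\mathcal B(\theta_0,\beta)$ onto a ball that contains $\mathcal B(\tau,\delta\beta/2)$ and lies in $\mathcal S$. On $\mathcal S\setminus\mathcal B(\tau,\delta\beta/2)$, the function $q$ is bounded away from one. Hence there is $c_1>0$ such that $|P_l-1|\le e^{-2c_1l}$ on $\mathcal B(\omega,\delta\beta/2)$ for large $l$.

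Apply (B) in each coordinate of a small real cube centred at $\omega$, with $\varrho^{Dm}=e^{c_1}$. We obtain a neighbourhood $\mathcal O$ of $\omega$ in the complex space $\mathbb A$, independent of $l$, such that

$$|P_l-1|\le e^{-c_1l}\quad\text{on }\mathcal O.\tag{20}$$

*Step 3: cutting off.* There is $\eta\in(0,1)$ such that

$$\|X\|_1=1,\quad|\operatorname{Tr}X|\ge1-\eta,\quad\big\||X|-\omega\big\|_2\le\eta\quad\Longrightarrow\quad X/\operatorname{Tr}X\in\mathcal O.\tag{21}$$

This follows by compactness, because $|\operatorname{Tr}X|=\|X\|_1$ forces $X$ to be a phase times $|X|$.

Consider the test on $s$ copies that measures a fixed informationally complete POVM on each, and accepts if the linear estimate of the state is within $\eta/2$ of $\omega$. Let $g_s$ be its polynomial. By Hoeffding's inequality, there is $c_2>0$ such that for large $s$,

$$g_s(\omega)\ge1-e^{-c_2s},\qquad g_s(\sigma)\le e^{-c_2s}\quad\text{if }\sigma\in\mathcal S,\ \|\sigma-\omega\|_2>\eta.$$

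Fix $\kappa\in(0,1/4)$ with $C^{3\kappa}\le e^\epsilon$. Given $n$, put $s=\lfloor\kappa n\rfloor$, $l=\lfloor(n-2s)/m\rfloor$ and $s'=n-ml-s$, so that $s\le s'<s+m$. Let $T$ and $T'$ be the permutation-invariant operators with

$$p_T(X)=P_l(X)\,g_s(X)\,(\operatorname{Tr}X)^{s'},\qquad p_{T'}(X)=g_s(X)\,(\operatorname{Tr}X)^{n-s}.$$

Then $T\ge0$ and $0\le T'\le1$. For $\|X\|_1=1$,

$$|p_T(X)-p_{T'}(X)|=\big|P_l(X)-(\operatorname{Tr}X)^{ml}\big|\;|g_s(X)|\;|\operatorname{Tr}X|^{s'}.$$

The last two factors are at most one. If the hypotheses of (21) hold, the first factor is at most $e^{-c_1l}$ by (20). If they fail, the first factor is at most $e^{o(n)}$ by (19). In that case either $|\operatorname{Tr}X|^{s'}\le(1-\eta)^s$ or, by (1), $|g_s(X)|\le e^{-c_2s/2}$.

Lemma 3(i) now gives $\|T-T'\|\le e^{-c_3n}$ for some $c_3>0$ and all large $n$. Set $T_n=T/(1+e^{-c_3n})$. Then $0\le T_n\le1$, and $p_{T_n}(\omega)$ is exponentially close to one. By (19),

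$$|p_{T_n}|\le e^{o(n)}e^{2\epsilon n}C^{s+s'}w^n\le(e^{4\epsilon}w)^n$$

for large $n$. This proves Proposition 6. ∎

## VII. Coding over the Werner–Holevo channel

Let $\mathcal W(X)=(1\operatorname{Tr}X-X^{\mathrm T})/2$ in dimension three, so that $N=(1-\mathbb F)/2$. From [1, 2],

$$Q^{\mathbf{PPTp}}(\mathcal W)=\log\tfrac53,\qquad Q^{\mathbf{NS}}(\mathcal W)=\log\sqrt3.$$

One use each of (G2) and (G3) shows how the two constraints reinforce one another.

**Proposition 12.** *For all $n$ and $K$,*

$$F^{\mathbf{NS}\cap\mathbf{PPTp}}(\mathcal W^{\otimes n},K)\le(135/7)^{n/4}K^{-3/2}.$$

*Hence $Q^{\mathbf{NS}\cap\mathbf{PPTp}}(\mathcal W)\le\frac16\log\frac{135}7<\log1.638$.*

*Proof.* By covariance, the SDP has an optimal solution $\Lambda$ with maximally mixed input [1, Appendix A]. The gauge $f=|p_\Lambda|^{1/n}$ then satisfies (2)–(4) with $\rho=1_A/3$ and $k=K^{1/n}$. Consider the bounded holomorphic family

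$$X_\zeta=\frac{1-\zeta\mathbb F}{1+\zeta},\qquad0\le\operatorname{Re}\zeta\le2,$$

which has $X_1=N$.

On $\operatorname{Re}\zeta=0$ the operator $X_\zeta$ is unitary. By (G3) and (3), $f(X_\zeta)\le f(1_{AB})\le3/k^2$.

On $\operatorname{Re}\zeta=2$ we have $9|1+\zeta|^2=56+|3\zeta-1|^2$. The operator $\mathbb F^\Gamma$ has one eigenvalue $3$ and eight eigenvalues $0$. By (4) and the Cauchy–Schwarz inequality,

$$kf(X_\zeta)\le\frac{8+|3\zeta-1|}{3|1+\zeta|}\le\sqrt{\frac{64}{56}+1}=\sqrt{\frac{15}7}.$$

The three-lines theorem for the subharmonic function $\ln f(X_\zeta)$ gives $f(N)^2\le\sqrt{135/7}\,/k^3$. The fidelity is $f(N)^n$. ∎

The linear programs of [1] suggested exponential decay at rate $\log(5/3-1/40)$. (That text prints $5/2$ where $(d+2)/d=5/3$ is meant.) Since $5/3-1/40>1.641$, Proposition 12 confirms the decay.

## VIII. Conclusion

For every finite-dimensional memoryless channel, the exponential behaviour of the fidelity in the Leung–Matthews SDP is given by a program on a single channel use. This determines the capacity and the strong converse exponent for codes that are PPT-preserving, non-signalling, or both, and makes the capacities computable. The non-signalling constraint acts through the positivity of the code operator, and Theorem 5 shows that one Cauchy–Schwarz inequality captures that positivity on the exponential scale.

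Several questions remain. Our algorithm has no bound on its running time, and a quantitative form of Proposition 10 would be a first step towards one. We have no closed form for the doubly constrained capacity of the Werner–Holevo channel, and we have not determined the optimal error exponent below capacity. The closing question of [1] also concerns codes assisted by forward Horodecki channels. Theorem 1 does not describe that class, and we leave its capacity open.

## Appendix: Two regularity estimates

We use the notation of Section V.

**Lemma 13.** *Let $W\subseteq\mathbb A$ be convex, invariant under $z\mapsto\bar z$, and have non-empty interior. Let $h$ be a real, even $C^2$ function on $W$. If $(X,Y)$ is aligned and $XX^\dagger$, $YY^\dagger$ and $XY^\dagger/t$ lie in $W$, then $|\Delta h|\le C_0\|h\|_{C^2(W)}\,\ell$, where $C_0$ depends only on $d$.*

*Proof.* If $t\le1/2$, use $|\Delta h|\le2\sup|h|$ and $\ell\ge\ln2$. Otherwise put $s=\|X-Y\|_2$, so that $s^2=2-2t\le2\ell$. Write $P=XX^\dagger$, $Q=YY^\dagger$, $Z=XY^\dagger/t$ and $M=(P+Q)/2$. Both $P-Q$ and $Z-Z^\dagger$ are $O(s)$, and

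$$\frac{Z+Z^\dagger}2=\frac{M-\frac12(X-Y)(X-Y)^\dagger}{t}=M+O(s^2).$$

By Taylor's theorem, $\frac12\big(h(P)+h(Q)\big)$ and $h(Z)=\frac12\big(h(Z)+h(Z^\dagger)\big)$ both equal $h(M)+O(\|h\|_{C^2}s^2)$. ∎

**Lemma 14.** *Let $u$ be a real-valued, even, psh function on $\mathbb C^D$ with uniformly bounded oscillation on unit balls. Suppose that $u(x+iy)$ is smooth in $x$ for each $y$, with $x$-derivatives of orders one to three bounded uniformly on $\mathbb C^D$. Then $u$ is Lipschitz, and its restriction $v$ to $\mathbb R^D$ satisfies*

$$u(x+iy)\ge v(x)-\tfrac12v''(x)[y,y]-C|y|^{7/3}\qquad(|y|\le1).$$

*Proof.* Fix $z_0\in\mathbb C^D$ and a real unit vector $a$, and put $\phi(s,r)=u(z_0+(s+ir)a)$. The constants below do not depend on $z_0$ or $a$.

The function $\phi$ is subharmonic. Its radial mollifications $\phi_\eta$, for $\eta\le1$, are smooth and subharmonic and converge to it pointwise. They inherit bounds on the oscillation and on the $s$-derivatives. Thus

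$$\partial_r^2\phi_\eta\ge-\partial_s^2\phi_\eta\ge-C,$$

and so $\phi_\eta(s,r\pm1)\ge\phi_\eta(s,r)\pm\partial_r\phi_\eta(s,r)-C/2$. Bounded oscillation now bounds $|\partial_r\phi_\eta|$. Hence $u$ is Lipschitz in $y$ as well as in $x$.

Compare $\partial_s^2\phi$ with a second difference of step $b$ in $s$. The bound on third derivatives and the Lipschitz bound give

$$|\partial_s^2\phi(s,r)-\partial_s^2\phi(0,0)|\le C\big(|s|+b+|r|/b^2\big).$$

Taking $b=|r|^{1/3}$ and mollifying, we find

$$\partial_r^2\phi_\eta(0,r)\ge-\partial_s^2\phi(0,0)-C\big(|r|^{1/3}+\eta^{1/3}\big).$$

If $z_0$ is real, then $\phi_\eta$ is even in $r$, so $\partial_r\phi_\eta(0,0)=0$. Integrate twice in $r$ and let $\eta\to0$. ∎
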